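\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\newtheorem{assm}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The Politics of Dead Heats:\\ A Fourth-Root Law for Inattentive Electorates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two candidates with privately known policy preferences compete for $n$ expressive, ideologically ordered voters. Voters learn about platforms and a Gaussian valence shock at a smooth cost, such as mutual information, scaled by $\mu$. We impose no symmetry. We assume that candidates prefer winning to losing, and that each can offer the median voter more than the rival's favorite platforms do. For large $\mu$, the expected vote margin in every equilibrium is at most of order $\min\{1,\mu^{-2}+\mu^2/n\}$. This order is exact whenever the median voter strictly ranks the candidates' favorite platforms. As $n$ and $\mu$ grow with $\mu=O(n^{1/4})$, every limit of equilibria is an equilibrium of a contest with an endogenous handicap, which makes the candidates' expected offers to the median voter equal. If $\mu$ grows faster than $n^{1/4}$, the winner adopts his favorite platform. In a quadratic spatial model with known candidate preferences and purely private stakes in winning, the limit platforms are unique. When interior, they grow more extreme with the attention cost, and garbling valence news makes them more extreme exactly when vote-count noise exceeds one third of electoral uncertainty.
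\end{abstract}

\section{Introduction}

Five of the nine U.S. presidential elections held from 1952 to 1984 were won by more than ten points of the popular vote. None of the next ten was. In the later period the parties moved apart (McCarty, Poole and Rosenthal 2006), and new media made political news easier to avoid (Prior 2005). The median voter theorem explains close elections by similar platforms, so it is of little help in thinking about this combination.

This paper asks what costly attention does to platforms and to the closeness of elections. The starting point is Hu and Li (2019), who let rationally inattentive voters face candidates with private policy preferences. Their equilibrium result is one of neutrality. With a continuum of voters, a symmetric environment and symmetric strategies, the winner is the one an informed electorate would choose, so attention costs do not move policies. Extremism appears only after one selects the equilibria that attract attention.

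We drop the symmetry and the continuum, and we study all equilibria when attention is expensive. There are $n$ voters, drawn independently from an ideological line. They vote expressively. Their attention cost belongs to a smooth class that contains mutual information, and it is scaled by $\mu$. Platforms may cover many issues. We assume that candidates prefer winning to losing, and that each could offer the median voter more than the rival's favorite platforms do on average. We also need something for voters to learn, either a Gaussian valence shock or variation in each candidate's favorite platform.

Without symmetry one might expect elections to stop working. When $\mu$ is large, nearly everyone votes on reputation. If strategies are held fixed and one candidate has the better reputation with the median voter, he wins almost surely, whatever he proposes. Our first finding is that competition removes such leads. For large $\mu$, the expected margin in every equilibrium is at most of order
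\[
\min\left\{1,\ \frac1{\mu^2}+\frac{\mu^2}{n}\right\}
\]
(Theorem \ref{thm_margin}). The order is exact if there is a valence shock and the median voter strictly ranks the candidates' favorite platforms. Costlier attention then first makes elections closer and later makes them lopsided, with the turning point at $\mu$ of order $n^{1/4}$.

Our main finding is that this turning point is also where electoral discipline ends (Theorem \ref{thm_main}). Let $n$ and $\mu$ grow with $\mu^2/\sqrt n\to\tau$. If $\tau$ is finite, every limit of equilibria is a \emph{parity equilibrium}; the case $\tau=0$ requires a valence shock. In a parity equilibrium the candidates compete for the median voter, but one of them has a handicap in his favor. The handicap adjusts like a price until both candidates offer the median voter the same expected utility. If $\tau=0$, the vanishing share of attentive voters judges platform changes as sharply as an informed electorate would. If $\tau>0$, its judgment carries a normal error whose size we compute. If $\tau=\infty$, the winner adopts his favorite platform. The limit is the same for every attention function in our class.

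This representation turns the attention-driven and media-driven extremism proposed by Hu and Li into properties of all limit equilibria in two leading cases. The first is a quadratic spatial model in which candidates' preferences are known and the loser's payoff is fixed. The limit platforms are unique and, when interior, strictly more extreme at higher $\tau$ (Theorem \ref{thm_spatial}). Garbling valence news makes them more extreme exactly when vote-count noise exceeds one third of the total variance (Theorem \ref{thm_news}). The second case has private types, finitely many platforms, equal best offers, large office rents and no valence shock. There the variance of offers across types is of exact order $\min\{1,\tau\}$ (Corollary \ref{cor_types}).

\subsection{Related Literature}

\paragraph{Electoral competition with inattentive voters}
We take from Hu and Li (2019) the combination of private candidate types and flexible attention to platforms. Hu, Li and Segal (2023) obtain polarization in symmetric equilibria when an intermediary designs the news, and Li and Hu (2023) study accountability with personalized information. In Mat\v{e}jka and Tabellini (2021), voters reduce the variance of exogenous noise, and platforms diverge when candidates differ in how costly they are to observe. Yuksel (2022) studies specialized learning. Prato and Wolton (2016, 2018) show how attention affects screening and magnifies electoral imbalances. To our knowledge, neither the parity condition nor the $n^{1/4}$ threshold appears in this literature.

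\paragraph{Information aggregation}
Feddersen and Pesendorfer (1997) show that a vanishing share of strategic voters can decide a close election correctly. Martinelli (2006) and Heese (2022) add costly information. The alternatives are fixed in those papers, whereas our elections are close because candidates choose the alternatives. The nearest result on incentives is that of Aytimur and Bruns (2019), in which many poorly informed voters discipline an incumbent as well as a perfect observer would. Our case $\tau=0$ shares this message. Here, however, voters may ignore politics altogether, and the balance that makes the few attentive voters decisive has to arise in equilibrium.

\paragraph{Probabilistic voting}
Our limit game is of the kind studied by Wittman (1983) and Calvert (1985), with a bias and a variance that are determined in equilibrium. Levine and Mattozzi (2022) obtain balance between asymmetric parties in a model of platforms and electoral effort.

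\paragraph{Rational inattention}
For the cost of Sims (2003), the voter's problem is solved by Mat\v{e}jka and McKay (2015) and Yang (2015). Our wider class uses the divergences of Csisz\'ar (1972); Bloedel, Denti and Pomatto (2025) develop a duality theory for closely related costs. Mat\v{e}jka and McKay (2012) observe that a seller exploits a favorable prior. The idea that some dispersion must survive in order to reward learning goes back to Grossman and Stiglitz (1980).

\bigskip
Section \ref{sec_model} describes the model. Section \ref{sec_eqm} characterizes equilibria, Section \ref{sec_news} adds noisy news, and Section \ref{sec_end} concludes. All proofs are in the Appendix.

\section{Baseline Model}\label{sec_model}
\subsection{Setup}

\paragraph{Primitives}
There are two candidates, $\alpha$ and $\beta$, and an odd number $n$ of voters. Voter types $t\in[-1,1]$ are drawn from a distribution $F$ with a continuous, positive density $f$ and median zero. Candidate $c$ has a type $\theta$, drawn with full support from a finite set $T_c$. He chooses a platform $a_c$ from a compact metric space $A_c$. Candidate $\beta$ has a valence advantage $\xi\sim N(0,s^2)$, where $s=0$ is allowed. All draws are independent.

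Voter $t$ values the platform of candidate $c$ at $u_c(a_c,t)$. For $\ba=(a_\alpha,a_\beta)$, put
\[
v(\ba,t)=u_\beta(a_\beta,t)-u_\alpha(a_\alpha,t),\qquad x_t=v(\ba,t)+\xi .
\]
We call $x_t$ the voter's \emph{stake}, and $y_c=u_c(a_c,0)$ the candidate's \emph{offer} to the median voter. Candidate $c$ receives $u^c_+(a_c,\theta)$ if he wins and $u^c_-(a_{-c},\theta)$ if he loses. All utility functions are continuous.

\paragraph{Election game}
Players first learn their own types. The candidates then choose platforms simultaneously, and $\xi$ is drawn. Voters attend to $(\ba,\xi)$ and vote. The majority winner implements his platform. A strategy of candidate $c$ is a map $\sigma_c:T_c\to\Delta(A_c)$. Profiles $\sigma$ carry the topology of weak convergence.

\paragraph{Voter's problem}
An attention strategy $m(\ba,\xi)\in[0,1]$ is the probability of voting for $\beta$. Given $(\ba,\xi)$, voters randomize independently. Voting is expressive, so voter $t$ maximizes
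\[
\E_\sigma[m\,x_t]-\mu I(m),\qquad
I(m)=\E_\sigma\left[p\,\phi\Big(\frac mp\Big)+(1-p)\,\phi\Big(\frac{1-m}{1-p}\Big)\right],
\]
where $p=\E_\sigma[m]$, and $I(m)=0$ if $p\in\{0,1\}$. The parameter $\mu>0$ is the marginal attention cost. The voter is \emph{attentive} if $0<p<1$.

\paragraph{Candidate's payoff}
Given voter strategies $(m_t)$, a random voter supports $\beta$ with probability $S(\ba,\xi)=\int m_t(\ba,\xi)\,dF(t)$. Let $B_n(q)$ be the probability that a binomial $(n,q)$ variable exceeds $n/2$. Then $\beta$ wins with probability
\[
w(\ba)=\E_\xi\big[B_n(S(\ba,\xi))\big].
\]
Up to a constant, a candidate maximizes the expected product of his winning probability and his \emph{gain} $u^c_+(a_c,\theta)-u^c_-(a_{-c},\theta)$.

\paragraph{Equilibrium}
A profile $\sigma$ is an \emph{equilibrium} if every candidate type best responds when voters use their optimal strategies against $\sigma$, as given by formula \eqref{eq_m} below. Voters do not re-optimize when a candidate deviates.

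\subsection{Rationally Inattentive Voters}

\begin{assm}\label{assm_cost}
The function $\phi$ is twice continuously differentiable on $(0,\infty)$ and is extended to $0$ by its limit. It satisfies $\phi(1)=\phi'(1)=0$ and $\phi''(1)=1$, and there is $\rho>0$ such that $\phi''(r)\ge\rho/r$ for all $r>0$.
\end{assm}

Mutual information is the case $\phi(r)=r\log r-r+1$. For $p\in[0,1]$, let $\delta_p$ be the inverse of the increasing function
\[
\chi_p(\delta)=\phi'\big(1+(1-p)\delta\big)-\phi'(1-p\delta),
\]
and let $J_p(z)=\int_0^z\delta_p$.

\begin{lem}\label{lem_voter}
Under Assumption \ref{assm_cost}, fix $\sigma$ and $t$ such that $x_t$ is not almost surely zero. For each $p\in[0,1]$, the equation $\E_\sigma[\delta_p((x_t-b)/\mu)]=0$ has a unique root $b(p)$. The function
\begin{equation}\label{eq_U}
U(p)=p\,\E_\sigma[x_t]+\mu p(1-p)\,\E_\sigma\Big[J_p\Big(\frac{x_t-b(p)}\mu\Big)\Big]
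\end{equation}
has a unique maximizer $p_t$ on $[0,1]$. With $b_t=b(p_t)$, the almost surely unique optimal attention strategy is
\begin{equation}\label{eq_m}
m_t(\ba,\xi)=p_t+p_t(1-p_t)\,\delta_{p_t}\Big(\frac{v(\ba,t)+\xi-b_t}{\mu}\Big).
\end{equation}
The pair $(p_t,b_t)$ is continuous in $(\sigma,t)$ at every such point.
\end{lem}

For mutual information, \eqref{eq_m} is the familiar shifted logit rule.

\begin{rem}
We apply \eqref{eq_m} at every $\ba$, on or off the equilibrium path. By continuity, it is the limit of optimal responses to vanishing full-support trembles, in the spirit of Ravid (2020). Hu and Li instead assume that off-path platforms are observed without error.
\end{rem}

\section{Equilibrium Analysis}\label{sec_eqm}

We make no symmetry assumption about voters, candidates or strategies.

\begin{assm}\label{assm_voter}
The derivative $\partial_tv(\ba,t)$ is continuous in $(\ba,t)$ and strictly positive, and $v(\ba,-1)<0<v(\ba,1)$ for all $\ba$.
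\end{assm}

\begin{assm}\label{assm_cand}
For each candidate $c$:
\begin{enumerate}[(i)]
\item the gain from winning is always strictly positive;
\item $u^c_+(\cdot,\theta)$ has a unique maximizer $a_c^*(\theta)$, the \emph{bliss platform} of type $\theta$;
\item $\max_{A_c}y_c>y^*_{-c}$, where $y_c^*=\E[u_c(a_c^*(\theta),0)]$;
\item if $s=0$, then $u_c(a_c^*(\theta),t)$ is not constant in $\theta$, for every $t\ge0$ if $c=\alpha$ and for every $t\le0$ if $c=\beta$.
\end{enumerate}
\end{assm}

Part (iii) says that the seat is contestable. Part (iv) gives voters something to learn when there is no valence shock. By (i) and compactness, gains lie in an interval $[\underline g,\overline g]$ with $\underline g>0$. We say that a candidate \emph{plays bliss} if each of his types chooses its bliss platform.

\subsection{An Illustrative Example}

Let $u_c(a,t)=-(a-t)^2$, $A_\beta=[\underline a,1]$ and $A_\alpha=[-1,-\underline a]$, with $0<\underline a<1$. Assumption \ref{assm_voter} holds. Assumption \ref{assm_cand}(iii) holds as soon as each candidate has a bliss platform farther from the center than $\underline a$, however different the two candidates are. The following informal account explains the results.

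\paragraph{Part I: votes}
When $\mu$ is large, only the voters within distance of order $1/\mu$ of the ex ante indifferent type pay attention. Each of them responds to platforms with a slope of order $1/\mu$. A platform change therefore moves the vote share by order $1/\mu^2$. Sampling noise in the vote share is of order $1/\sqrt n$. The two are comparable when $\mu$ is of order $n^{1/4}$.

\paragraph{Part II: platforms}
An effect of order $1/\mu^2$ can decide the election only if the expected vote is almost exactly even. Suppose that $\beta$ had a much larger lead. He would be nearly sure to win, so he would play bliss. Candidate $\alpha$ would have a tiny chance. But a tiny chance is very sensitive, in proportional terms, to the vote share, so $\alpha$ would do all he could to please the attentive voters. Voters would anticipate a self-indulgent favorite and an obliging underdog, and the lead would disappear.

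\subsection{Handicap Representation}

By Assumption \ref{assm_voter}, each $\sigma$ has a unique indifferent type $t_\sigma\in(-1,1)$, defined by $\E_\sigma[v(\ba,t_\sigma)]=0$. Put
\[
V(\sigma)=\Var_\sigma[v(\ba,t_\sigma)]+s^2,\qquad D(\sigma)=\E_\sigma[\partial_tv(\ba,t_\sigma)].
\]
Thus $V$ measures how much this voter has to learn, and $D$ measures how fast partisanship rises as one moves away from her type. Let $\Phi$ be the standard normal distribution function.

\begin{defn}
Let $\tau\in[0,\infty)$ and $(s,\tau)\ne(0,0)$. A pair $(\sigma,h)$ with $h\in\mathbb R$ and $V(\sigma)>0$ is a \emph{parity equilibrium at $\tau$} if
\begin{enumerate}[(i)]
\item $\E_\sigma[y_\alpha]=\E_\sigma[y_\beta]$, that is, $t_\sigma=0$;
\item $\sigma$ is a Bayes Nash equilibrium of the two-candidate game in which $\beta$ wins with probability
\begin{equation}\label{eq_limit}
\Phi\Big(\frac{y_\beta-y_\alpha+h}{\Sigma}\Big),\qquad
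\Sigma^2=s^2+\nu^2,\qquad \nu=\frac{3\tau D(\sigma)}{f(0)V(\sigma)},
\end{equation}
and both candidates take $h$ and $\Sigma$ as given.
\end{enumerate}
\end{defn}

We call $h$ the \emph{handicap} and $\nu$ the \emph{vote-count noise}. For $s>0$, a large informed electorate corresponds to $h=0$ and $\Sigma=s$, without condition (i). We call that game the \emph{informed benchmark}.

\subsection{Analysis}

The \emph{expected margin} $M$ is the expected absolute difference between $\beta$'s realized vote share and $1/2$.

\begin{thm}\label{thm_margin}
Under Assumptions \ref{assm_cost}--\ref{assm_cand}, an equilibrium exists for every $n$ and $\mu$. There are constants $\mu_0$ and $C$ such that, for all $\mu\ge\mu_0$, all odd $n$ and every equilibrium:
\begin{enumerate}[(i)]
\item $M\le C\min\{1,\mu^{-2}+\mu^2/n\}$;
\item if $s>0$ and $y^*_\alpha\ne y^*_\beta$, then also $M\ge C^{-1}\min\{1,\mu^{-2}+\mu^2/n\}$.
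\end{enumerate}
\end{thm}

The next theorem describes platforms. By compactness, every sequence of equilibria has a subsequence to which it applies.

\begin{thm}\label{thm_main}
Let Assumptions \ref{assm_cost}--\ref{assm_cand} hold. Take equilibria $\sigma_k\to\sigma$ of games with $n_k\to\infty$, $\mu_k\to\infty$ and $\mu_k^2/\sqrt{n_k}\to\tau\in[0,\infty]$.
\begin{enumerate}[(i)]
\item If $\tau<\infty$ and $(s,\tau)\neq(0,0)$, then $(\sigma,h)$ is a parity equilibrium at $\tau$ for some $h$. Along a subsequence, $\beta$'s winning probability converges to \eqref{eq_limit}, uniformly in $\ba$. In particular, parity equilibria exist.
\item If $\tau=\infty$, then any candidate whose winning probability does not tend to zero plays bliss under $\sigma$. Suppose further that $y_\beta^*>y_\alpha^*$. Then $\beta$ wins with probability tending to one, and
\begin{enumerate}[(a)]
\item if $\mu_k^2/n_k\to0$, then $\E_\sigma[y_\alpha]=y_\beta^*$;
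\item if $\mu_k^2/n_k\to\infty$, then $\alpha$ plays bliss as well.
\end{enumerate}
\end{enumerate}
\end{thm}

For $s>0$ and $y^*_\beta>y^*_\alpha$, the two theorems give the following picture as $n,\mu\to\infty$.
\begin{center}
\begin{tabular}{|l|l|l|l|}\hline
Attention cost & Margin & Winner & Platforms\\\hline\hline
$\mu\ll n^{1/4}$ & $\mu^{-2}$ & uncertain & parity, $\nu=0$\\\hline
$\mu\asymp n^{1/4}$ & $n^{-1/2}$ & uncertain & parity, $\nu>0$\\\hline
$n^{1/4}\ll\mu\ll n^{1/2}$ & $\mu^2/n$ & $\beta$ & $\beta$ plays bliss, $\alpha$ matches him\\\hline
$\mu\gg n^{1/2}$ & $1$ & $\beta$ & both play bliss\\\hline
\end{tabular}
\end{center}

In the first row, no advantage in expected offers survives: a candidate who is naturally closer to the median voter ends up offering her no more than his rival does. The third row shows that close elections are not evidence of accountability. The margin vanishes, yet the winner is known in advance and does as he pleases.

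\subsection{Attention-Driven Extremism}

We first solve the spatial example when preferences are known. Write $e_c=|a_c|$ for a candidate's extremism.

\begin{assm}\label{assm_spatial}
Voter utilities and platform sets are those of Section 3.1, and $s>0$. Each candidate has one type. He receives $0$ if he loses and $\pi_c(e_c)$ if he wins. The function $\pi_c$ is positive, log-concave and twice continuously differentiable on $[0,1]$, and $\pi_c'(e)$ has the sign of $e_c^*-e$ for some $e_c^*\in(\underline a,1)$.
\end{assm}

This implies Assumptions \ref{assm_voter} and \ref{assm_cand}. A fixed payoff for the loser is also assumed by Banks (1990). Put $e^*=\min\{e^*_\alpha,e^*_\beta\}$, $r_c=\pi_c'/\pi_c$, $\lambda=\Phi'/\Phi$ and $\kappa=12/f(0)$. For $e\in(0,e_c^*)$, define
\[
Z_c(e)=\lambda^{-1}\left(\frac{r_c(e)}2\sqrt{\frac{s^2}{e^2}+\frac{\kappa^2\tau^2}{s^4}}\right).
\]

\begin{thm}\label{thm_spatial}
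Let Assumptions \ref{assm_cost} and \ref{assm_spatial} hold and let $\tau\in[0,\infty)$. The equation $Z_\alpha(e)+Z_\beta(e)=0$ has a unique root $\hat e(\tau,s)$ in $(0,e^*)$.
\begin{enumerate}[(i)]
\item Every parity equilibrium at $\tau$ is pure, with $e_\alpha=e_\beta=\max\{\underline a,\hat e\}$. Hence every sequence of equilibria with $n,\mu\to\infty$ and $\mu^2/\sqrt n\to\tau$ converges to these platforms.
\item The root $\hat e$ is strictly increasing in $\tau$ and tends to $e^*$ as $\tau\to\infty$.
\item Suppose the informed benchmark has a pure equilibrium with $\underline a<e^I_\beta<e^I_\alpha$. Then $e^I_\beta<\hat e(0,s)<e^I_\alpha$, and at $\tau=0$ candidate $\beta$ wins with higher probability than in that equilibrium.
\end{enumerate}
\end{thm}

Part (iii) shows that inattention matters even when it adds no noise. The moderate candidate becomes as extreme as his rival, and he nonetheless wins more often. Part (ii) shows that further increases in the attention cost push both platforms outward, once they are interior.

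Hu and Li measure extremism by the gap between the types of one candidate. When $s=0$, the natural index of this gap is $V(\sigma)=\Var_\sigma[y_\alpha]+\Var_\sigma[y_\beta]$.

\begin{cor}\label{cor_types}
Let Assumptions \ref{assm_cost}--\ref{assm_cand} hold with $s=0$. Suppose that the platform sets are finite, that $\max y_\alpha=\max y_\beta$, and that $\overline g<2\underline g$, as is the case with a large office rent. There is a constant $C$ such that every parity equilibrium at every $\tau\in(0,\infty)$ satisfies
\[
C^{-1}\min\{1,\tau\}\le V(\sigma)\le C\min\{1,\tau\}.
\]
\end{cor}

No equilibrium selection is involved. If types were too alike, too few voters would watch them, and then each type of a likely winner would go its own way.

\subsection{Discussions}

\paragraph{Neutrality}
For $s>0$, the pair $(\sigma,0)$ is a parity equilibrium at $\tau=0$ exactly when $\sigma$ is an equilibrium of the informed benchmark with equal expected offers. Symmetric equilibria of symmetric environments have equal offers automatically. Neutrality thus corresponds to the case in which both the handicap and the vote-count noise vanish.

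\paragraph{Assumptions}
Some form of contestability is needed, since parity is impossible if every offer of one candidate beats every offer of the other. Two of our other assumptions are stronger than those of Hu and Li. We exclude candidates who would rather lose than win on a disliked platform, and Assumption \ref{assm_voter} excludes absolute-value loss.

\paragraph{Rational ignorance}
Downs (1957) argued that voters discount the value of information because one vote matters little. Multiplying stakes by a fixed factor $n^{-r}$ is the same as multiplying $\mu$ by $n^r$. With $s>0$, Theorem \ref{thm_main} then says that discipline survives for $0<r\le1/4$ and disappears for $r>1/4$.

\section{Noisy News}\label{sec_news}

\subsection{Setup}
Suppose that true valence is $\xi_0\sim N(0,s_0^2)$ and that the press reports $\xi_0+\zeta$, where $\zeta\sim N(0,s_\zeta^2)$ is independent. Voters attend to the platforms and the report. Their stake is $v(\ba,t)+\xi$, where $\xi$ is the expectation of $\xi_0$ given the report. This is the baseline model with $s^2=s_0^4/(s_0^2+s_\zeta^2)$. Raising $s_\zeta$ garbles the news and lowers $s$.

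\subsection{Equilibrium Analysis}

\begin{thm}\label{thm_news}
Let Assumptions \ref{assm_cost} and \ref{assm_spatial} hold, and write $\nu=\kappa\tau\hat e/s^2$, which is the vote-count noise when platforms are interior.
\begin{enumerate}[(i)]
\item The derivative $\partial\hat e/\partial s$ has the sign of $s^2-2\nu^2$. So a small garbling raises $\hat e$ if $\nu^2>\Sigma^2/3$ and lowers it if $\nu^2<\Sigma^2/3$.
\item For each $\tau>0$, there is $\hat s>0$ such that $\hat e$ is strictly decreasing in $s$ on $(0,\hat s)$ and strictly increasing on $(\hat s,\infty)$. Moreover, $\hat e\to e^*$ as $s\to0$.
\end{enumerate}
\end{thm}

Garbling has two effects. It makes valence less decisive, which rewards moderation. It also gives voters less reason to follow the campaign, so fewer of them notice the platforms. Only the first effect operates at $\tau=0$. At any $\tau>0$, the second dominates once news is poor enough, and in the limit both candidates become as extreme as the milder of their two bliss platforms.

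\section{Concluding Remarks}\label{sec_end}

Under our assumptions, competition keeps a large electorate near the point at which a few attentive voters are decisive. This preserves electoral discipline for attention costs up to order $n^{1/4}$. It also leaves the median voter with the same expected offer from both sides.

Several cases remain open. We do not characterize limit platforms when $\mu$ stays bounded or when $s=\tau=0$. Where parity equilibria are not unique, we do not show that each of them is a limit of equilibria. Finally, we do not treat voters who weight their stakes by an endogenous probability of being pivotal.

\appendix
\section{Omitted Proofs}

The letter $C$ denotes constants that depend only on the primitives other than $n$ and $\mu$. Assumptions \ref{assm_cost}--\ref{assm_cand} are unchanged if we swap the candidates and reverse the signs of $t$ and $\xi$, and we use this relabeling freely.

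\subsection{Proofs of Section \ref{sec_model}}

\begin{proof}[Proof of Lemma \ref{lem_voter}]
The domain of $\chi_p$ is the interval on which $1+(1-p)\delta$ and $1-p\delta$ are positive. Since $\phi''(r)\ge\rho/r$,
\[
|\chi_p(\delta)|\ge\rho\left|\log\frac{1+(1-p)\delta}{1-p\delta}\right|\ge\rho\log(1+|\delta|).
\]
The middle term diverges at both ends of the domain. So $\chi_p$ is an increasing bijection onto $\mathbb R$, and $\delta_p(z)$ is continuous in $(p,z)$. Next,
\[
\chi_p'(\delta)=(1-p)\phi''\big(1+(1-p)\delta\big)+p\phi''(1-p\delta)
\]
tends to $1$ as $\delta\to0$, uniformly in $p$. For $0<p<1$ and $m=p+p(1-p)\delta$, it is at least $\rho p(1-p)(\frac1m+\frac1{1-m})\ge4\rho p(1-p)$. Hence
\begin{equation}\label{eq_delta}
|\delta_p(z)|\le e^{|z|/\rho}-1,\qquad
\lim_{z\to0}\sup_p\Big|\frac{\delta_p(z)}z-1\Big|=0,\qquad
0\le p(1-p)\delta_p'(z)\le\frac1{4\rho}.
\end{equation}
Write $x=x_t$. This variable has all exponential moments. So $\E[\delta_p((x-b)/\mu)]$ is continuous in $(p,b,\sigma,t)$. It is strictly decreasing in $b$, and it changes sign by monotone convergence. Therefore $b(p)$ exists and is unique, and both $b(p)$ and $U(p)$ are continuous in $(p,\sigma,t)$.

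Fix $p\in(0,1)$. A strategy with mean $p$ has the form $m=p+p(1-p)\delta$ with $\E[\delta]=0$. Its cost is $I(m)=p(1-p)\E[K_p(\delta)]$, where $K_p(\delta)=\int_0^\delta\chi_p$. So its payoff is
\[
p\,\E[x]+\mu p(1-p)\,\E\Big[\delta\,\frac{x-b(p)}\mu-K_p(\delta)\Big].
\]
The function $J_p$ is the convex conjugate of $K_p$. The payoff is therefore at most $U(p)$, with equality exactly when $\delta=\delta_p((x-b(p))/\mu)$ almost surely. This choice is feasible by the definition of $b(p)$. For $p\in\{0,1\}$ the payoff is also $U(p)$. Thus the optimal strategies are given by \eqref{eq_m} at the maximizers of $U$.

If $x$ is a nonzero constant, then $U(p)=px$ has a unique maximizer. Suppose that $x$ is not constant and that $U$ has two maximizers. The payoff is concave in $m$, so the optimal strategies form a convex set. It contains two strategies $m,m'$ with distinct means $p,p'\in(0,1)$, as well as their midpoint. Strict convexity of $\phi$ then forces $m/p=m'/p'$ and $(1-m)/(1-p)=(1-m')/(1-p')$ almost surely. That is, $(1-p)\delta=(1-p')\delta'$ and $p\delta=p'\delta'$. Adding gives $\delta=\delta'$, and so $\delta=0$. Then $x=b(p)$ almost surely, a contradiction. Continuity of $p_t$ follows from the maximum theorem.
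\end{proof}

\subsection{Useful Lemmas}

Under Assumption \ref{assm_voter}, only the type $t_\sigma$ can have $x_t=0$ almost surely, and her strategy does not affect $S$. The functions $t_\sigma$, $V$ and $D$ are continuous in $\sigma$. Put
\[
\bar S=\int p_t\,dF(t)=\E_\sigma[S],\qquad \Delta=\bar S-\frac12,\qquad \gamma(\sigma)=\frac{f(t_\sigma)V(\sigma)}{6D(\sigma)}.
\]
We define $S(\ba,\xi)$ through \eqref{eq_m} for all real $\xi$, even when $s=0$. It is nondecreasing in $\xi$.

\begin{lem}\label{lem_agg}
There are $C$, $\mu_0$ and $\varepsilon_0\in(0,1/2)$ such that, for all $\mu\ge\mu_0$ and all $\sigma$:
\begin{enumerate}[(i)]
\item $p_t=\mathbf 1\{t>t_\sigma\}$ whenever $|t-t_\sigma|>C/\mu$. Also, $|\bar S-1+F(t_\sigma)|\le C/\mu$ and $\varepsilon_0\le S\le1-\varepsilon_0$.
\item $|S(\ba,\xi)-S(\ba',\xi)|\le C/\mu^2$ and $|S(\ba,\xi)-\bar S|\le C(1+|\xi|)/\mu^2$.
\end{enumerate}
If $\mu_k\to\infty$ and $\sigma_k\to\sigma$, then:
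\begin{enumerate}[(i)]\setcounter{enumi}{2}
\item $\mu_k^2(S_k(\ba,\xi)-\bar S_k)\to\gamma(\sigma)\,(v(\ba,t_\sigma)+\xi)$, uniformly in $\ba$ and in bounded $\xi$.
\item For each $\eta>0$ and all large $k$, the inequality $v(\ba,t_\sigma)\ge v(\ba',t_\sigma)+2\eta$ implies $S_k(\ba,\xi)\ge S_k(\ba',\xi+\eta)$ for every $\xi$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq_delta}, $\mu\delta_p(z/\mu)\to z$ as $\mu\to\infty$, uniformly in $p$ and in bounded $z$. For $\mu\ge1$ its absolute value is at most $e^{|z|/\rho}$. Also $|x_t|\le\max|v|+|\xi|$. Let $\bar x_t=\E_\sigma[x_t]$. For each real $\eta$, dominated convergence gives
\[
\mu\,\E\big[\delta_p((x_t-\bar x_t-\eta)/\mu)\big]\to-\eta,
\]
uniformly in $(p,t,\sigma)$. So $b(p)-\bar x_t\to0$ uniformly. In the same way, $Q(p)=\mu^2\E[J_p((x_t-b(p))/\mu)]$ converges uniformly to $\Var(x_t)/2$. By \eqref{eq_U}, $p_t$ maximizes
\begin{equation}\label{eq_scaled}
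p\,\mu\bar x_t+p(1-p)Q(p).
\end{equation}

Part (i). An interior maximizer does at least as well as $p=0$ and $p=1$. This requires $|\mu\bar x_t|\le Q(p_t)\le C$. Otherwise $p_t$ is determined by the sign of $\bar x_t$. Since $|\bar x_t|\ge|t-t_\sigma|\min\partial_tv$, the first claim follows. The other two follow because $f$ is bounded and positive, and $t_\sigma$ stays in a compact subset of $(-1,1)$.

Part (ii). Attentive voters have mass at most $C/\mu$. By \eqref{eq_delta}, each $m_t$ is Lipschitz in the stake with constant $1/(4\rho\mu)$. So $|S(\ba,\xi)-S(\ba',\xi')|\le C(1+|\xi-\xi'|)/\mu^2$. Set $\xi'=\xi$ for the first claim, and average over $(\ba',\xi')$ for the second.

Part (iii). Write $V=V(\sigma)$ and $D=D(\sigma)$, and let $t=t_{\sigma_k}+r/\mu_k$ with $r$ fixed. Then \eqref{eq_scaled} converges uniformly in $p$ to $pDr+p(1-p)V/2$. If $V>0$, it follows that $p_t$ converges to the truncation of $1/2+Dr/V$ to $[0,1]$. If $V=0$, then $p_t(1-p_t)\to0$ for $r\ne0$. By Part (i), only bounded $r$ matter. So in both cases
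\[
\mu_k\int p_t(1-p_t)\,dF(t)\to f(t_\sigma)\int_{|r|<V/(2D)}\Big(\frac14-\frac{D^2r^2}{V^2}\Big)dr=\gamma(\sigma).
\]
Uniformly over attentive voters, $t\to t_\sigma$ and $b_t\to0$. Hence $\mu_k\delta_{p_t}((v(\ba,t)+\xi-b_t)/\mu_k)$ converges to $v(\ba,t_\sigma)+\xi$, uniformly over these voters, over $\ba$ and over bounded $\xi$. Integrating \eqref{eq_m} gives the claim.

Part (iv). By Part (i) and uniform continuity of $v$, every attentive voter has $v(\ba,t)\ge v(\ba',t)+\eta$ for large $k$. Her $m_t$ is increasing in the stake, and the other voters' strategies are constant.
\end{proof}

Let $L_n=1-B_n$. Candidate $\alpha$ wins with probability $\ell(\ba)=\E_\xi[L_n(S(\ba,\xi))]$. For $\mu\ge\mu_0$, both candidates have positive winning probabilities at every $\ba$.

\begin{lem}\label{lem_bin}
\begin{enumerate}[(i)]
\item $\sup_q|B_n(q)-\Phi(2\sqrt n(q-\frac12))|\to0$ as $n\to\infty$.
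\item If $\frac12\le q\le q'\le1$, then $L_n(q')\le\exp\big(-4(n-1)(q-\frac12)(q'-q)\big)L_n(q)$.
\item If $q\in[\varepsilon_0,1-\varepsilon_0]$, then $|L_n'(q)|/L_n(q)\le C\big(\sqrt n+n(q-\frac12)^+\big)$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i). The central limit theorem gives convergence at each fixed value of $2\sqrt n(q-\frac12)$. Monotonicity makes the convergence uniform.

For the other parts, use the identity $L_n(q)=c_n\int_q^1(r(1-r))^{(n-1)/2}\,dr$, where $c_n$ is a normalizing constant.

Part (ii). Let $d=q'-q$ and $q\le r<1-d$. Then
\[
\frac{(r+d)(1-r-d)}{r(1-r)}=1-\frac{2(r-\frac12)d+d^2}{r(1-r)}\le e^{-8(q-1/2)d}.
\]
Raise this to the power $(n-1)/2$ and shift the variable of integration by $d$.

Part (iii). Let $z=(q-\frac12)^+$ and $d=\varepsilon_0/(2\sqrt n+2nz)$. On $[q,q+d]$, the logarithmic derivative of the integrand is at least $-4n(z+d)/\varepsilon_0$. Since $nd(z+d)\le\varepsilon_0$, the integrand falls by a factor of at most $e^4$ on this interval. So $L_n(q)\ge de^{-4}|L_n'(q)|$.
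\end{proof}

We will use the following standard fact.

\medskip
\noindent\textbf{Fact.} \emph{Suppose that $\sigma_k\to\sigma$, that $\sigma_k$ is an equilibrium between the candidates under a continuous winning probability $w_k$, and that $w_k\to w$ uniformly. Then $\sigma$ is an equilibrium under $w$. If $w$ is constant, every candidate with a positive winning probability plays bliss under $\sigma$.}
\medskip

The first claim follows by passing to the limit in the incentive constraints, and the second from Assumption \ref{assm_cand}(ii). The next lemma is the key step. It rules out large leads.

\begin{lem}\label{lem_lead}
There are $C$ and $\mu_0$ such that every equilibrium with $\mu\ge\mu_0$ satisfies $|\Delta|\le C(\mu^{-2}+\mu^2/n)$.
\end{lem}

\begin{proof}
Suppose not. After relabeling, there are equilibria $\sigma_k\to\sigma$ with $\mu_k\to\infty$, $\Delta_k>0$ and
\[
\mu_k^2\Delta_k\to\infty,\qquad n_k\Delta_k/\mu_k^2\to\infty.
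\]
Multiplying gives $n_k\Delta_k^2\to\infty$, so $n_k\to\infty$. Write $t^*=t_\sigma$. Lemma \ref{lem_agg}(i) gives $t^*\le0$.

\emph{Step 1: the favorite plays bliss.}
By Lemma \ref{lem_agg}(ii), for large $k$,
\begin{equation}\label{eq_half}
S_k(\ba,\xi)-\tfrac12\ge\Delta_k/2,
\end{equation}
uniformly in $\ba$ and in bounded $\xi$. So $w_k\to1$ uniformly, by Lemma \ref{lem_bin}(i). By the Fact, $\beta$ plays bliss under $\sigma$. The two platforms are independent, so Assumption \ref{assm_cand}(iv), or $s>0$, gives $V(\sigma)>0$. Hence $\gamma=\gamma(\sigma)>0$.

\emph{Step 2: the underdog caters to type $t^*$.}
Let $a'_\alpha$ maximize $u_\alpha(\cdot,t^*)$, and fix $\eta>0$. Consider any $a_\beta$ and any $a_\alpha$ with
\begin{equation}\label{eq_bad}
u_\alpha(a_\alpha,t^*)\le u_\alpha(a_\alpha',t^*)-2\eta.
\end{equation}
Put $\ba=(a_\alpha,a_\beta)$ and $\ba'=(a_\alpha',a_\beta)$. We claim that $\ell_k(\ba)/\ell_k(\ba')\to0$, uniformly over these choices.

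Let $\psi_k(\xi)=L_{n_k}(S_k(\ba',\xi))$, which is positive and nonincreasing. Fix $\xi<\xi'$. By Lemma \ref{lem_agg}(iii), $S_k(\ba',\xi')-S_k(\ba',\xi)\ge\gamma(\xi'-\xi)/(2\mu_k^2)$ for large $k$. With \eqref{eq_half} and Lemma \ref{lem_bin}(ii), this gives
\begin{equation}\label{eq_ratio}
\frac{\psi_k(\xi')}{\psi_k(\xi)}\le\exp\Big(-\gamma(\xi'-\xi)\frac{(n_k-1)\Delta_k}{\mu_k^2}\Big)\to0,
\end{equation}
uniformly in $a_\beta$. By Lemma \ref{lem_agg}(iv), $\ell_k(\ba)\le\E[\psi_k(\xi+\eta)]$ for large $k$, while $\ell_k(\ba')=\E[\psi_k(\xi)]$. If $s=0$, the claim follows from \eqref{eq_ratio}.

If $s>0$, fix $N>0$. On $(-\infty,-N]$, the density of $\xi+\eta$ is at most $e^{-N\eta/s^2}$ times the density of $\xi$. Therefore
\[
\ell_k(\ba)\le e^{-N\eta/s^2}\ell_k(\ba')+\psi_k(-N),\qquad
\ell_k(\ba')\ge\psi_k(-N-1)\Pr(\xi\le-N-1).
\]
By \eqref{eq_ratio}, $\limsup_k\sup\,\ell_k(\ba)/\ell_k(\ba')\le e^{-N\eta/s^2}$. Letting $N\to\infty$ proves the claim.

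Gains lie in $[\underline g,\overline g]$. So for large $k$, every type of $\alpha$ strictly prefers $a_\alpha'$ to every platform satisfying \eqref{eq_bad}. Since $\eta$ was arbitrary, $\sigma_\alpha$ is supported on the maximizers of $u_\alpha(\cdot,t^*)$.

\emph{Step 3: the lead is not self-confirming.}
Let $a_\alpha^0$ maximize $y_\alpha$. By Steps 1 and 2, the inequality $t^*\le0$, and Assumption \ref{assm_cand}(iii),
\[
0=\E_\sigma[v(\ba,t^*)]\le\E\big[v\big((a^0_\alpha,a_\beta^*(\theta)),t^*\big)\big]
\le\E\big[v\big((a^0_\alpha,a_\beta^*(\theta)),0\big)\big]=y_\beta^*-\max y_\alpha<0.
\]
This is a contradiction.
\end{proof}

\begin{lem}\label{lem_bliss}
Let $\sigma_k\to\sigma$ be equilibria with $\mu_k\to\infty$, $\sqrt{n_k}/\mu_k^2\to0$ and $n_k\Delta_k/\mu_k^2\to0$. Then both candidates play bliss under $\sigma$.
\end{lem}

\begin{proof}
By monotonicity and Lemma \ref{lem_agg}(ii), $S_k(\ba,\xi)-\frac12\le|\Delta_k|+C(1+\xi^+)/\mu_k^2$ for all $\ba$ and $\xi$. So Lemmas \ref{lem_agg}(ii) and \ref{lem_bin}(iii) give, for all $\ba$ and $\ba'$,
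\[
\left|\log\frac{L_{n_k}(S_k(\ba,\xi))}{L_{n_k}(S_k(\ba',\xi))}\right|
\le\frac C{\mu_k^2}\Big(\sqrt{n_k}+n_k|\Delta_k|+\frac{n_k(1+\xi^+)}{\mu_k^2}\Big)\le\epsilon_k(1+\xi^+),
\]
where $\epsilon_k\to0$. A nonincreasing and a nondecreasing function of $\xi$ have nonpositive covariance. Hence
\[
\ell_k(\ba)\le\E\big[L_{n_k}(S_k(\ba',\xi))\,e^{\epsilon_k(1+\xi^+)}\big]\le\ell_k(\ba')\,\E\big[e^{\epsilon_k(1+\xi^+)}\big].
\]
Thus $\ell_k(\ba)/\ell_k(\ba')\to1$ uniformly. A platform that lowers $u^\alpha_+$ by at least $\eta$ relative to bliss multiplies the gain by at most $1-\eta/\overline g$. It is therefore not played for large $k$. Since $\eta$ was arbitrary, $\alpha$ plays bliss under $\sigma$. The argument for $\beta$ is the same.
\end{proof}

\subsection{Proofs of Section \ref{sec_eqm}}

\begin{proof}[Proof of Theorem \ref{thm_margin}]
By Lemma \ref{lem_voter} and dominated convergence, $w(\ba)$ is jointly continuous in $(\sigma,\ba)$. The candidates' best-response correspondence therefore has a closed graph and nonempty convex values on the compact convex set of profiles. It has a fixed point by Glicksberg (1952).

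Part (i). We have $M\le|\Delta|+\E|S-\bar S|+1/(2\sqrt n)$ and $M\le 1/2$. Apply Lemmas \ref{lem_lead} and \ref{lem_agg}(ii), and note that $2/\sqrt n\le\mu^{-2}+\mu^2/n$.

Part (ii). Suppose there are equilibria $\sigma_k\to\sigma$ with $\mu_k\to\infty$ and
\[
M_k=o\big(\min\{1,\mu_k^{-2}+\mu_k^2/n_k\}\big).
\]
Jensen's inequality gives $|\Delta_k|\le\E|S_k-\frac12|\le M_k$, and so $\E|S_k-\bar S_k|\le2M_k$. Since $s>0$, we have $\gamma(\sigma)>0$, and Lemma \ref{lem_agg}(iii) gives $\liminf\mu_k^2M_k>0$. It follows that $\mu_k^{-2}=o(\mu_k^2/n_k)$, and then that $M_k=o(\mu_k^2/n_k)$. These two facts are the hypotheses of Lemma \ref{lem_bliss}, so both candidates play bliss under $\sigma$. But $\Delta_k\to0$, so $t_\sigma=0$ by Lemma \ref{lem_agg}(i). Thus $y_\alpha^*=y_\beta^*$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Write $\tau_k=\mu_k^2/\sqrt{n_k}$ and $\gamma=\gamma(\sigma)$.

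Part (i). By Lemma \ref{lem_lead}, $\mu_k^2|\Delta_k|\le C(1+\tau_k^2)$ is bounded. So $t_\sigma=0$, which is parity. Pass to a subsequence with $\mu_k^2\Delta_k\to H$. By Lemma \ref{lem_agg}(iii),
\begin{equation}\label{eq_z}
2\sqrt{n_k}\Big(S_k(\ba,\xi)-\frac12\Big)=\frac2{\tau_k}\Big(H+\gamma\,(y_\beta-y_\alpha+\xi)+o(1)\Big),
\end{equation}
uniformly in $\ba$ and in bounded $\xi$.

Suppose that $\gamma=0$. Then $s=0$, so $\tau>0$, and $w_k\to\Phi(2H/\tau)\in(0,1)$ uniformly. By the Fact, both candidates play bliss. Assumption \ref{assm_cand}(iv) then gives $V(\sigma)>0$, a contradiction. Hence $\gamma>0$. Put $h=H/\gamma$, and note that $\tau/(2\gamma)=\nu$.

If $\tau>0$, then \eqref{eq_z} and Lemma \ref{lem_bin}(i) show that $w_k(\ba)$ converges uniformly to $\E[\Phi((y_\beta-y_\alpha+h+\xi)/\nu)]$. This equals \eqref{eq_limit}. If $\tau=0$, then $B_{n_k}(S_k)$ converges to the indicator of $y_\beta-y_\alpha+h+\xi>0$. The convergence is uniform for bounded $\xi$ outside any neighborhood of the boundary of this event. Since $s>0$, the excluded values of $\xi$ have uniformly small probability, and we again obtain \eqref{eq_limit}. The Fact now shows that $(\sigma,h)$ is a parity equilibrium. Existence follows from Theorem \ref{thm_margin} and compactness.

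Part (ii). By Lemmas \ref{lem_agg}(ii) and \ref{lem_bin}(i), $\sup_\ba|w_k(\ba)-\Phi(2\sqrt{n_k}\Delta_k)|\to0$. So every subsequence has a further subsequence on which $w_k$ converges uniformly to a constant $\bar w$. The Fact gives the first claim.

Now let $y_\beta^*>y_\alpha^*$ and suppose that $\bar w<1$. Then $\alpha$ plays bliss. Also $t_\sigma\ge0$, because otherwise $\Delta_k$ would have a positive limit. Fix $\eta>0$ and a type $\theta$ of $\beta$. Consider the platforms with $u_\beta(a_\beta,t_\sigma)\le u_\beta(a^*_\beta(\theta),t_\sigma)-2\eta$. By Lemma \ref{lem_agg}(iv), for large $k$ they win weakly less often than $a_\beta^*(\theta)$ against every $a_\alpha$. They also give a strictly smaller gain, and winning probabilities are positive. So type $\theta$ does not play them. Writing $\ba^*$ for the random profile of bliss platforms, we get
\[
0=\E_\sigma[v(\ba,t_\sigma)]\ge\E[v(\ba^*,t_\sigma)]\ge\E[v(\ba^*,0)]=y_\beta^*-y_\alpha^*>0.
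\]
This is a contradiction. So $w_k\to1$, and $\beta$ plays bliss. In case (a), Lemma \ref{lem_lead} gives $\Delta_k\to0$, so $t_\sigma=0$ and $\E_\sigma[y_\alpha]=y_\beta^*$. In case (b), Lemma \ref{lem_bliss} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_spatial}]
The function $\lambda$ decreases from $\infty$ to $0$, with $\lambda'<0$. The function $r_c$ is nonincreasing, positive on $[0,e_c^*)$ and zero at $e_c^*$. So $Z_c$ is strictly increasing from $-\infty$ to $\infty$ on $(0,e_c^*)$. Hence the root $\hat e$ exists and is unique.

Part (i). Take a parity equilibrium. Let $\underline e_c\le\overline e_c$ be the smallest and largest points in the support of $e_c$. Both are best responses. The derivative of $\beta$'s log payoff at $e$ is
\begin{equation}\label{eq_foc}
r_\beta(e)-\frac{2e}\Sigma\cdot\frac{\E[\Phi'(z)]}{\E[\Phi(z)]},\qquad z=\frac{e_\alpha^2-e^2+h}\Sigma .
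\end{equation}
The ratio of expectations is a weighted average of $\lambda(z)$. Suppose that $\underline e_\beta<\overline e_\beta$. Then \eqref{eq_foc} is nonnegative at $\overline e_\beta$, so $r_\beta(\overline e_\beta)>0$, and it is nonpositive at $\underline e_\beta$. Therefore
\[
\lambda\Big(\frac{\underline e_\alpha^2-\underline e_\beta^2+h}\Sigma\Big)\ge\frac{\Sigma\,r_\beta(\underline e_\beta)}{2\underline e_\beta}>\frac{\Sigma\,r_\beta(\overline e_\beta)}{2\overline e_\beta}\ge\lambda\Big(\frac{\overline e_\alpha^2-\overline e_\beta^2+h}\Sigma\Big).
\]
This gives $\overline e_\alpha^2-\underline e_\alpha^2>\overline e_\beta^2-\underline e_\beta^2$. So $\alpha$ mixes too, and the same argument applied to $\alpha$ gives the reverse inequality. Hence both strategies are pure.

Parity now gives $e_\alpha=e_\beta=e$. Then $V=s^2$, $D=4e$ and $\nu=\kappa\tau e/s^2$. By \eqref{eq_foc}, $e<1$. If $e>\underline a$, the first-order conditions imply $e<e^*$ and read $Z_\beta(e)=h/\Sigma=-Z_\alpha(e)$. So $e=\hat e$. If $e=\underline a$, they read $Z_\beta(e)\ge h/\Sigma\ge-Z_\alpha(e)$, so $\hat e\le\underline a$. In both cases $e=\max\{\underline a,\hat e\}$. Convergence follows from Theorem \ref{thm_main}(i) and compactness.

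Part (ii). For fixed $e<e^*$, each $Z_c(e)$ is strictly decreasing in $\tau$ and tends to $-\infty$ as $\tau\to\infty$.

Part (iii). Set $\tau=0$ and $z^I=((e_\alpha^I)^2-(e_\beta^I)^2)/s>0$. The informed first-order conditions are $Z_\beta(e^I_\beta)=z^I=-Z_\alpha(e^I_\alpha)$. Since $e_\beta^I<e_\alpha^I$, the sum $Z_\alpha+Z_\beta$ is negative at $e_\beta^I$. It is positive at $e_\alpha^I$ if $e_\alpha^I<e^*$. Thus $e^I_\beta<\hat e<e^I_\alpha$. Candidate $\beta$ wins with probability $\Phi(Z_\beta(\hat e))>\Phi(z^I)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_types}]
Here $\Sigma=3\tau D/(f(0)V)$, and $D$ is bounded above and away from zero.

Suppose the lower bound fails. Then there are parity equilibria with $V_k/\min\{1,\tau_k\}\to0$, so $V_k\to0$ and $\Sigma_k\to\infty$. Along a subsequence, the strategies converge and \eqref{eq_limit} converges uniformly to a constant. By the Fact, some candidate plays bliss in the limit. Assumption \ref{assm_cand}(iv) then contradicts $V_k\to0$.

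For the upper bound, $V$ is bounded, so it suffices to bound $\Sigma$ away from zero. Let $\bar y$ be the common best offer. Let $d$ be the smallest positive distance between $\bar y$ and a feasible offer. Let $\underline y_c$ be the lowest offer that $c$ makes in equilibrium. Parity and $V>0$ imply $\underline y_c\le\bar y-d$ for both candidates. After relabeling, $\underline y_\alpha\le\underline y_\beta+h$.

The type of $\alpha$ that offers $\underline y_\alpha$ then wins against each equilibrium offer with probability $\Phi(z)$ for some $z\le0$. Offering $\bar y$ would raise this to at least $\Phi(z+d/\Sigma)$. Since $\Phi$ is log-concave, $\Phi(z+d/\Sigma)\ge2\Phi(d/\Sigma)\Phi(z)$. The deviation is not profitable, so $2\Phi(d/\Sigma)\le\overline g/\underline g<2$. This bounds $\Sigma$ away from zero.
\end{proof}

\subsection{Proofs of Section \ref{sec_news}}

\begin{proof}[Proof of Theorem \ref{thm_news}]
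Each $Z_c$ is continuously differentiable in $(e,s)$, with $\partial_eZ_c>0$. By the implicit function theorem, $\hat e$ is continuously differentiable in $s$. Its derivative has the sign of
\[
\partial_s\Big(\frac{s^2}{e^2}+\frac{\kappa^2\tau^2}{s^4}\Big)\Big|_{e=\hat e},
\]
which is the sign of $G(s)=s^6-2\kappa^2\tau^2\hat e^2=s^4(s^2-2\nu^2)$. This proves Part (i).

Let $\tau>0$. For fixed $e<e^*$, each $Z_c(e)$ tends to $-\infty$ as $s\to0$, so $\hat e\to e^*$. Thus $G$ is negative for small $s$. It is positive for large $s$ because $\hat e<1$. At any zero of $G$ we have $\partial\hat e/\partial s=0$, and hence $G'=6s^5>0$. So $G$ has exactly one zero $\hat s$, which proves Part (ii).
\end{proof}

\end{document}
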